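# The Rejection Budget of Attentional-Biased Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

ABSGD (Qi et al., 2023) handles label noise by giving each sample the weight $\exp(\text{loss}/\lambda)$, with $\lambda<0$, divided by a moving average with rate $\gamma$. In this paper, we ask how much of the data it can ignore forever. For the cross-entropy loss, $-1<\lambda<0$, batch size $B$, and finitely many inputs whose noisy labels are redrawn at each visit, the answer is the fraction
$$\rho_*=(1-\gamma)^{|\lambda|/B},$$
regardless of the step size and the momentum. For binary linear classifiers, we determine all possible outcomes from every initialization. Almost surely, the ignored samples form a maximal open halfspace of probability below $\rho_*$, and every such halfspace can occur. Consequently, whenever some linear classifier has error below $\rho_*$, ABSGD eventually stays below that error, up to the mass of one hyperplane. For smooth homogeneous multi-class networks, the same number decides on which classifiers training can settle. The budget comes from the moving average and does not appear in the objective that ABSGD was designed to minimize. Our results are asymptotic and give no bound on the running time.

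## 1 Introduction

Deep networks are routinely trained on labels that contain errors, and they have enough capacity to fit those errors (Zhang et al., 2017). Many robust methods respond by paying less attention to samples with a large loss. This creates a circular difficulty. The loss is measured by the current model, so a confident but wrong model discards exactly the samples that would correct it.

Existing methods of this kind fall into two groups. Trimming methods fix in advance the fraction of the data that may be discarded (Shen & Sanghavi, 2019). Soft weighting methods use a decreasing function of the loss and appear to place no limit on that fraction (Zhang & Sabuncu, 2018; Li et al., 2021). The attentional-biased SGD (ABSGD) of Qi et al. (2023) belongs to the second group. It normalizes the weights by a moving average with rate $\gamma$. The analysis of Qi et al. takes $\gamma=O(\epsilon^2)$ and finds an $\epsilon$-stationary point of a min-min distributionally robust optimization (DRO) objective. Their label noise experiments take $\gamma\in\{0.1,0.5,0.9\}$.

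In this paper, we ask: **with a constant $\gamma$, which samples can ABSGD ignore forever?** We find that the moving average turns ABSGD into a trimming method. When the model disagrees with many labels, long runs of such labels are frequent. These runs drain the normalizer and restore the weight of the ignored samples, so the model loses its confidence. When it disagrees with few labels, the runs are too rare to matter. The boundary between the two cases is the number $\rho_*$, which we call the **rejection budget**. Our contributions are as follows.

- For linear classifiers, we characterize the permanently rejected samples exactly. The result holds for every initialization, constant step size and momentum parameter.
- We deduce that ABSGD reaches a nearly optimal 0-1 error under arbitrary noise rates when $\rho_*$ is slightly above the optimal error. When $\gamma$ is small, it can instead settle on any classifier, including the worst one.
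- We prove that the same budget governs multi-class homogeneous networks of any depth.

## 2 Related Work

**Optimization of DRO.** Moving-average estimators for compositional objectives were analyzed by Wang et al. (2017) and applied to exponential weights by Li et al. (2021) and Qi et al. (2023). Wei et al. (2026) obtained the rate $O(1/\sqrt T)$ for convex entropic risks, with an averaging rate that shrinks with the horizon. Levy et al. (2020) bounded the bias of mini-batch normalization. These works treat the fluctuation of the normalizer as an error. We show that it selects the final classifier.

**Robust Losses and Trimming.** With the cross-entropy loss, the min-min objective is a monotone function of the generalized cross entropy of Zhang & Sabuncu (2018), with exponent $1/|\lambda|$. Trimmed loss minimization (Shen & Sanghavi, 2019) and quantile filtering (Haddock et al., 2026) control the discarded fraction by ranking losses. ABSGD does no ranking, and its budget is present even when $B=1$.

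**Implicit Bias.** Logistic regression has no finite minimizer exactly when the data are separable, allowing ties (Albert & Anderson, 1984). Gradient methods then diverge in a max-margin direction (Soudry et al., 2018; Ji & Telgarsky, 2019). There are analogues for momentum (Wang et al., 2022) and for homogeneous networks (Lyu & Li, 2020). Zhai et al. (2023) showed that reweighting leaves the bias unchanged when the weights have positive limits. In our setting the data are not separable, some weights tend to zero, and the normalizer keeps fluctuating.

**Learning Halfspaces with Noise.** Convex losses can fail even under random label flips (Long & Servedio, 2010). For regular input distributions, such as log-concave ones, gradient methods reach error $\tilde O(\sqrt{\mathrm{OPT}})+\epsilon$ with a convex loss (Frei et al., 2021) and $O(\mathrm{OPT})+\epsilon$ with a non-convex loss (Diakonikolas et al., 2020). Those results have polynomial rates. Ours has no rate, but it allows any finite input distribution and has leading constant one.

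The closest precedents are the pocket algorithm (Gallant, 1990) and the thermal perceptron (Frean, 1992; Amaldi et al., 2005). The former stores the perceptron iterate with the longest run of correct predictions. The latter damps large errors according to a cooling schedule. ABSGD needs neither a stored best iterate nor a schedule, and our guarantee concerns its current iterate.

## 3 The Rejection Budget of ABSGD

We first recall the algorithm and explain where the budget comes from. We then state the results. All proofs are in the Appendix.

### 3.1 Algorithm

Let $\pi$ be a distribution on a finite set of samples, and let $L(w;z)\ge0$ be the loss. Fix $\lambda=-\tau<0$ with $\tau\neq1$, and fix $\gamma\in(0,1]$, $\eta>0$ and $\beta\in[0,1)$. At iteration $t$, ABSGD draws $z_1,\dots,z_B$ independently from $\pi$ and computes
$$
\begin{aligned}
s_{t+1}&=(1-\gamma)s_t+\frac\gamma B\sum_{i=1}^Be^{-L(w_t;z_i)/\tau},\qquad \tilde p_i=\frac{e^{-L(w_t;z_i)/\tau}}{s_{t+1}},\\
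w_{t+1}&=w_t-\frac\eta B\sum_{i=1}^B\tilde p_i\nabla L(w_t;z_i)+\beta(w_t-w_{t-1}).
\end{aligned}\tag{1}
$$
This is Algorithm 1 of Qi et al. (2023) in its online form, without weight decay. The initial values $w_{-1}=w_0$ and $s_0\in[0,1]$ are arbitrary. We define
$$
\rho_*=\begin{cases}(1-\gamma)^{\tau/B},&\tau<1,\\ 0,&\tau>1.\end{cases}\tag{2}
$$

### 3.2 Departure from Min-min Robust Optimization

The following calculation is informal. The min-min objective is $-\tau\log\mathbb E_z e^{-L(w;z)/\tau}$. Consider an input that is predicted with a large logit gap $h$. Under the gradient of this objective, an agreeing label increases the gap at a rate of order $e^{-h}$. A disagreeing label decreases it at a rate of order $e^{-h/\tau}$. Hence, for $\tau<1$, every sufficiently confident classifier becomes more confident, however large its error.

ABSGD has a second way to lose confidence. Suppose that a fraction $\rho$ of the labels disagree with the model. After about $h/(\tau\log\frac1{1-\gamma})$ consecutive batches of such labels, the normalizer has fallen to the order of $e^{-h/\tau}$. The next such batch then has a constant weight. The probability of this run is about
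$$\exp\left(-h\,\frac{\log\rho}{\log\rho_*}\right),$$
which exceeds $e^{-h}$ exactly when $\rho>\rho_*$. The main difficulty in the proof is that different inputs have gaps of very different sizes, while they share one parameter vector and one normalizer.

### 3.3 Convergence Analysis for Linear Models

For an input $x\in\mathbb R^d$ and a label $y\in\{\pm1\}$, we identify the sample with $z=yx$ and use $L(w;z)=\log(1+e^{-\langle w,z\rangle})$. Let $\mathcal Z$ be the support of $\pi$. A *halfspace set* is a set of the form
$$R(u)=\{z\in\mathcal Z:\langle u,z\rangle<0\},\qquad u\in\mathbb R^d.$$
It is *affordable* if it is empty or has probability less than $\rho_*$. An affordable set is *maximal* if no affordable set strictly contains it.

**Assumption 1.**
- $\mathcal Z$ is a finite set of nonzero vectors of norm at most one that spans $\mathbb R^d$.
- Each input receives each of the two labels with positive probability, so $\mathcal Z=-\mathcal Z$.
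- No nonempty halfspace set has probability exactly $\rho_*$.

The noise rates may depend on the input arbitrarily. The last condition excludes only finitely many values of $\rho_*$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $R_\infty=\{z\in\mathcal Z:L(w_t;z)\to\infty\}$ be the set of rejected samples.*

*(a) Almost surely, $R_\infty$ is a maximal affordable set.*

*(b) Every maximal affordable set equals $R_\infty$ with positive probability.*

*(c) Almost surely, the total weight ever given to samples in $R_\infty$ is finite. Moreover, the norm of the projection of $w_t$ onto the span of $\mathcal Z\setminus(R_\infty\cup-R_\infty)$ has a finite lower limit.*

To interpret the theorem, let $\mathrm{err}(w)=\pi\{z:\langle w,z\rangle\le0\}$ and $\mathrm{OPT}=\min_w\mathrm{err}(w)$. Define
$$\rho_{\min}=\min_{u\ne0}\pi(R(u))\le\mathrm{OPT},\qquad \omega=\max_{u\ne0}\pi\{z:\langle u,z\rangle=0\}.$$
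The number $\rho_{\min}$ measures the overlap of the two classes, as in Christmann & Rousseeuw (2001). For $n$ equally likely inputs in general position, $\omega=(d-1)/n$.

**Corollary 1.** *Under Assumption 1, the following statements hold almost surely.*

*(a) If $\rho_{\min}>\rho_*$, then no sample is rejected and $\liminf_t\|w_t\|<\infty$.*

*(b) If $\rho_{\min}<\rho_*$, and in particular if $\mathrm{OPT}<\rho_*$, then $\|w_t\|\to\infty$ and*
$$\mathrm{err}(w_t)<\rho_*+\omega\quad\text{for all sufficiently large }t.$$

**Remark:** Logistic regression diverges when the overlap is zero, whereas ABSGD diverges when the overlap is below its budget. The corollary also applies to a fixed training set if each label is flipped with a small probability $\phi>0$ whenever it is drawn. This changes every error rate by at most $\phi$. Hence $\mathrm{OPT}+\phi<\rho_*$ implies that the training error is eventually below $\rho_*+\omega+\phi$. A polynomial time bound cannot be expected, since approximating the optimal halfspace is NP-hard (Guruswami & Raghavendra, 2009).

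### 3.4 Convergence Analysis for Deep Networks

Now let $z=(x,y)$ with $y\in\{1,\dots,K\}$ and $K\ge2$. Let $L$ be the cross-entropy loss of the scores $f(w;x)\in\mathbb R^K$.

**Assumption 2.**
- The set of inputs is finite, and each input receives each label with positive probability.
- Each $f(\cdot\,;x)$ is twice continuously differentiable, and there is $D\ge1$ such that $f(rw;x)=r^Df(w;x)$ for all $r>0$.

For a classifier $\chi$ that maps inputs to labels, define
$$\mathrm{err}(\chi)=\pi\{(x,y):y\ne\chi(x)\},\qquad m(w)=\min_{x,\;k\ne\chi(x)}\big(f_{\chi(x)}(w;x)-f_k(w;x)\big).$$
We say that ABSGD *settles on* $\chi$ if $\|w_t\|\to\infty$, $\|w_{t+1}-w_t\|\to0$ and $\liminf_t m(w_t)/\|w_t\|^D>0$.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $\mathrm{err}(\chi)>\rho_*$, then from every initialization ABSGD settles on $\chi$ with probability zero.*

*(b) Suppose $\mathrm{err}(\chi)<\rho_*$. Fix $s_0\in(0,1]$ and a unit vector $u$ with $m(u)>0$. Then ABSGD started at $w_0=ru$ settles on $\chi$ with probability tending to one as $r\to\infty$.*

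**Remark:** By part (a), settling on a classifier certifies that its error on the noisy labels is at most $\rho_*$. The proof of this part uses only Euler's identity and a local Lipschitz bound on $f$, so it also covers ReLU networks without biases. Unlike Theorem 1, Theorem 2 does not assert that every run settles.

### 3.5 The Choice of $\gamma$

For $\tau<1$, Theorem 1 distinguishes three regimes.

- **Small $\gamma$.** As $\gamma\to0$, every halfspace set becomes affordable. If $u$ has no ties, then $R(u)$ contains one point of each pair $\pm z$ and is therefore maximal. Every classifier without ties is then a possible outcome.
- **$\gamma=1$.** Normalization by the current mini-batch has budget zero, and no sample is rejected permanently.
- **$\gamma=1-(\mathrm{OPT}+\epsilon)^{B/\tau}$.** For all but finitely many $\epsilon\in(0,1-\mathrm{OPT})$, the error is eventually below $\mathrm{OPT}+\epsilon+\omega$.

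The budget is most restrictive for small batches. With $\lambda=-0.5$ and $\gamma=0.9$, it is about $0.32$ for $B=1$ and about $0.99$ for $B=128$.

## 4 Conclusion

We have shown that the moving average in ABSGD limits the fraction of permanently rejected labels to $(1-\gamma)^{|\lambda|/B}$. For linear models, this limit determines all possible outcomes and yields a global guarantee on the 0-1 error. For homogeneous networks, it determines the classifiers on which training can settle. Our analysis relies on independent sampling. It does not cover $\lambda=-1$, an error exactly equal to the budget, or weight decay.

## References

- Albert, A. and Anderson, J. A. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 1984.
- Amaldi, E., Belotti, P. and Hauser, R. Randomized relaxation methods for the maximum feasible subsystem problem. *IPCO*, 2005.
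- Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- Christmann, A. and Rousseeuw, P. J. Measuring overlap in binary regression. *Comput. Statist. Data Anal.*, 2001.
- Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.
- Frean, M. A "thermal" perceptron learning rule. *Neural Computation*, 1992.
- Frei, S., Cao, Y. and Gu, Q. Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*, 2021.
- Gallant, S. I. Perceptron-based learning algorithms. *IEEE Trans. Neural Networks*, 1990.
- Guruswami, V. and Raghavendra, P. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- Haddock, J., Ma, A. and Rebrova, E. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.
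- Ji, Z. and Telgarsky, M. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Levy, D., Carmon, Y., Duchi, J. C. and Sidford, A. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.
- Li, T., Beirami, A., Sanjabi, M. and Smith, V. Tilted empirical risk minimization. *ICLR*, 2021.
- Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Qi, Q., Xu, Y., Yin, W., Jin, R. and Yang, T. Attentional-biased stochastic gradient descent. *TMLR*, 2023. arXiv:2012.06951.
- Shen, Y. and Sanghavi, S. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S. and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
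- Wang, B., Meng, Q., Zhang, H., Sun, R., Chen, W., Ma, Z.-M. and Liu, T.-Y. Does momentum change the implicit regularization on separable data? *NeurIPS*, 2022.
- Wang, M., Fang, E. X. and Liu, H. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.
- Wei, X., Zhou, L., Wang, B., Lin, C.-J. and Yang, T. A geometry-aware efficient algorithm for compositional entropic risk minimization. *ICML*, 2026.
- Zhai, R., Dan, C., Kolter, Z. and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.
- Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
- Zhang, Z. and Sabuncu, M. R. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

## Appendix A: Theoretical Analysis of the Normalizer

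**Notations.** The positive constants $c$ and $C$ depend only on the problem and the hyperparameters, and they may change between lines. We write $\mathcal F_t$ for the history before batch $t$, and $\mathbb E_t$ for the corresponding conditional expectation. The *attention* paid to a set $R$ at time $t$ is $a_t(R)=\frac1B\sum_{i:z_i\in R}\tilde p_i$. By (1),
$$s_{t+1}\le1,\qquad \tilde p_i\ge e^{-L(w_t;z_i)/\tau},\qquad a_t(R)\le1/\gamma.$$
We remove the momentum by the standard change of variable $v_t=w_t+\frac\beta{1-\beta}(w_t-w_{t-1})$, also used by Wang et al. (2022). It gives
$$v_{t+1}=v_t-\frac{\bar\eta}B\sum_i\tilde p_i\nabla L(w_t;z_i),\qquad\bar\eta=\frac\eta{1-\beta}.\tag{3}$$

The first lemma holds for any model.

**Lemma 1.** *Let $R$ be a nonempty set of samples. The following statements hold for every sufficiently small $\delta>0$ and all sufficiently large $h$.*

*(a) Suppose $\pi(R)>\rho_*$ and $z_*\in R$. There is an event of probability $p$, called a burst, that depends on at most $Ch$ consecutive batches and whose last batch consists of copies of $z_*$. There is also $\kappa\in(0,1]$ with $p\kappa\ge e^{-(1-6\delta)h}$ and the following property. If a burst occurs while every sample in $R$ has loss at least $(1-\delta)h$ and $z_*$ has loss at most $(1+\delta)h$, then the weights in its last batch are at least $\kappa$.*

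*(b) Suppose $\pi(R)<\rho_*$. There are random variables $X_t\ge0$, independent of the choice of $h$, with $\sup_t\mathbb EX_t\le C$ and the following property. Suppose that every sample in $R$ has loss at least $(1-2\delta)h$ at time $t$, and that every sample outside $R$ has loss at most $\delta h$ at times $0,\dots,t$. If a sample outside $R$ has been drawn by time $t$, or if $s_0\ge e^{-\delta h/\tau}$, then*
$$a_t(R)\le X_te^{-(1+\delta)h}.$$

*Proof.* (a) A burst consists of $k$ batches contained in $R$, followed by a batch of copies of $z_*$.

If $\tau<1$ and $\gamma<1$, take $k=\lceil h/(\tau\log\frac1{1-\gamma})\rceil$. Then $p\ge ce^{-bh}$ with $b=\log\pi(R)/\log\rho_*<1$. At the end of the burst, the normalizer is at most
$$(1-\gamma)^k+e^{-(1-\delta)h/\tau}\le2e^{-(1-\delta)h/\tau}.$$
Hence we can take $\kappa=\frac12e^{-2\delta h/\tau}$, and it suffices that $b+2\delta/\tau<1-6\delta$. If $\tau<1$ and $\gamma=1$, the same argument works with $k=b=0$. If $\tau>1$, take $k=0$ and $\kappa=e^{-(1+\delta)h/\tau}$. It then suffices that $(1+\delta)/\tau<1-6\delta$.

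(b) Here $\tau<1$ and $\gamma<1$. Let $J_t$ be the number of consecutive batches, ending with batch $t$, that are contained in $R$. The hypotheses give $s_{t+1}\ge\frac\gamma B(1-\gamma)^{J_t}e^{-\delta h/\tau}$. Put $\vartheta=\tau(1+\delta)/(1-3\delta)$. For small $\delta$, we have $\vartheta\le1$ and $\pi(R)^B<(1-\gamma)^\vartheta$. Since $\min\{1,x\}\le x^\vartheta$,
$$a_t(R)\le C\min\{1,(1-\gamma)^{-J_t}e^{-(1-3\delta)h/\tau}\}\le C(1-\gamma)^{-\vartheta J_t}e^{-(1+\delta)h}.$$
Take $X_t=C(1-\gamma)^{-\vartheta J_t}$. Its mean is bounded because $\mathbb P(J_t\ge j)\le\pi(R)^{Bj}$. ∎

We fix one $\delta\le1/10$ that works for all of the finitely many sets $R$ with $\pi(R)\ne\rho_*$.

## Appendix B: Theoretical Analysis of Theorem 1

**Notations.** Let $\sigma$ be the sigmoid function. Equation (3) reads
$$v_{t+1}=v_t+\sum_{z\in\mathcal Z}c_t(z)z,\qquad c_t(z)=\bar\eta\,a_t(\{z\})\,\sigma(-\langle w_t,z\rangle).$$
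We call $c_t(z)$ the *push* of $z$ and write $c_t(S)=\sum_{z\in S}c_t(z)$. With $\bar c=\bar\eta/\gamma$, we have $c_t(\mathcal Z)\le\bar c$ and $\|w_t-w_{t-1}\|\le\bar c$. Hence $\|v_t-w_t\|\le C$, and
$$c_t(z)\le Ce^{-\langle v_t,z\rangle},\qquad c_t(z)\ge c\,\sigma(\langle v_t,z\rangle)^{1/\tau}\sigma(-\langle v_t,z\rangle)\ \text{ if $z$ is in batch $t$}.\tag{4}$$
A *state* is a triple $(w_t,w_{t-1},s_t)$ with $\|w_t-w_{t-1}\|\le\bar c$ and $s_t\in[0,1]$. The states form a Markov chain, and all estimates below are uniform over its initial state.

A *flat* is a subspace spanned by a subset of $\mathcal Z$. We write $\Pi_U$ for the orthogonal projection onto $U$. For a halfspace set $R$, let $U_R$ be the span of $\mathcal Z\setminus(R\cup-R)$. Then $\mathcal Z$ is the disjoint union of $R$, $-R$ and $\mathcal Z\cap U_R$. For $R\neq\emptyset$, fix $u_R\perp U_R$ with $\langle u_R,z\rangle\le-1$ for all $z\in R$. Let $\nu\in(0,1]$ be the smallest distance between a flat and a point of $\mathcal Z$ outside it. Set
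$$\varepsilon=\frac\delta{20\max_R\|u_R\|}\le\frac{\delta}{20},\qquad\theta_d=\frac12,\qquad\theta_k=\frac{\varepsilon\nu}3\theta_{k+1}\quad(0\le k<d).$$
We say that $v$ is *$(R,h)$-split* if
$$\|\Pi_{U_R}v\|\le\varepsilon h\qquad\text{and}\qquad\langle v-\Pi_{U_R}v,z\rangle\le-h\ \text{ for all }z\in R.$$
Thus $v$ rejects $R$ confidently and is comparatively undecided on $U_R$. Ji & Telgarsky (2019) use a decomposition of this kind for a single subspace determined by the data. Here the subspace changes along the run.

**Proposition 1.** *Let $W$ be a flat, $v^\star\in W$ and $M>0$. There is $N$ such that, from any state with $\|\Pi_Wv\|\le M$, some sequence of at most $N$ batches achieves $\|\Pi_Wv-v^\star\|\le|\mathcal Z|\bar c$ and leaves $v-\Pi_Wv$ unchanged.*

*Proof.* The set $\mathcal Z\cap W$ is symmetric and spans $W$. Hence $v^\star-\Pi_Wv=\sum_{z\in\mathcal Z\cap W}\alpha_zz$, with coefficients $\alpha_z\ge0$ that are bounded in terms of $M$ and $v^\star$. For each $z$ in turn, use batches of copies of $z$ until its accumulated push reaches $\alpha_z$. Each overshoot is at most $\bar c$. The vector $\Pi_Wv$ stays bounded throughout, so by (4) each push is bounded below. ∎

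### B.1 Descent above the Budget

Let $\ell(h)=\lfloor e^{(1-3\delta)h}\rfloor$. For a large integer $H$, let $\mathcal G_H$ be the following event. For every unaffordable halfspace set $R'$, every $z_*\in R'$, every integer $h\in[\theta_0H,4H]$ and every $t\le e^{H^2}$, the $\ell(h)$ batches starting at time $t$ contain at least $e^{\delta h}/\kappa$ disjoint bursts for $(R',z_*,h)$.

Divide such a window into slots of the length of one burst. The number of slots that contain a burst is binomial, with mean at least $e^{2\delta h}/\kappa$. By the Chernoff bound, one window fails with probability at most $\exp(-e^{2\delta h}/8)$. A union bound gives
$$\sum_H\mathbb P(\mathcal G_H^c)<\infty.\tag{5}$$

The next lemma shows that the undecided part of $v_t$ must shrink unless the run finds a larger affordable set. Its use of all flats is in the spirit of the perceptron boundedness theorem (Block & Levin, 1970).

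**Lemma 2.** *Let $R$ be affordable, let $W=U_R$, and let $H$ be a sufficiently large integer. Suppose that $\mathcal G_H$ holds and that, throughout an interval $I=[t_1,t_2]\subset[0,e^{H^2}]$,*

*(i) $H\le\|\Pi_Wv_t\|\le4H$;*

*(ii) $\langle v_t,z\rangle\le-5H$ for all $z\in R$, and $\sum_{t\in I}c_t(R)\le H^{-2}$;*

*(iii) $v_t$ is not $(R',h)$-split for any affordable $R'\supsetneq R$ and any $h\ge\theta_0H$.*

*Then $\|\Pi_Wv_{t_2}\|^2\le\|\Pi_Wv_{t_1}\|^2+H^2$ and $t_2-t_1<e^{5H}$.*

*Proof.* For flats $U\subseteq W$, define
$$V_U(v)=\|\Pi_Wv-\Pi_Uv\|^2+\theta_{\dim U}^2H^2,\qquad V=\max_UV_U,\qquad\Lambda=\theta_0^2H^2.$$
Then $\|\Pi_Wv\|^2+\Lambda\le V(v)\le\|\Pi_Wv\|^2+H^2/4$. Call $U$ *active* at $v$ if $V_U(v)\ge V(v)-\Lambda$.

**Step 1: an active flat gives an unaffordable set.** Let $t\in I$, and let $U$ be active at $v=v_t$. Put $k=\dim U$ and $\bar v=\Pi_Wv-\Pi_Uv$. Since $V_U(v)\ge\|\Pi_Wv\|^2\ge H^2$, we have $U\ne W$ and
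$$\|\Pi_Uv\|\le\theta_kH.\tag{6}$$
For $z\in(\mathcal Z\cap W)\setminus U$, we have
$$\Lambda\ge V_{U+\mathbb Rz}(v)-V_U(v)=(\theta_{k+1}^2-\theta_k^2)H^2-\frac{\langle\bar v,z\rangle^2}{\mathrm{dist}(z,U)^2}.$$
Therefore $|\langle\bar v,z\rangle|\ge\nu(\theta_{k+1}^2-2\theta_k^2)^{1/2}H\ge2\theta_kH/\varepsilon$.

Let $z_*$ minimize $|\langle\bar v,z\rangle|$ over these $z$. By symmetry, we may assume $\langle\bar v,z_*\rangle<0$. Put $h=\lfloor|\langle\bar v,z_*\rangle|\rfloor$, so that $\theta_kH/\varepsilon\le h\le4H$. By (ii) and (6),
$$R':=R(v-\Pi_Uv)=R\cup\{z\in\mathcal Z\cap W:\langle\bar v,z\rangle<0\}.$$
Moreover, $U_{R'}=U$ and $v$ is $(R',h)$-split. By (iii), $R'$ is unaffordable.

**Step 2: one episode.** Let $\bar V=V(v_{t_1})$. Let $t^*$ be the first time in $I$ at which $V>\bar V+2$, or $t_2$ if there is none. Suppose that $t\in[t_1,t^*)$ and $V_U(v_t)\ge\bar V-\Lambda/2$. Then $U$ is active, and Step 1 provides $\bar v$, $z_*$, $h$ and $R'$.

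Let $S_j$ be the total push of $R'\setminus R$ at times $t,\dots,j-1$. The *episode* started at $t$ ends at the first $j$ with $S_j\ge1$, or at $t^*$ if that is earlier. We claim that it lasts at most $\ell(h)\le e^{4H}$ steps and that, up to and including its end,
$$V_U(v_j)\le V_U(v_t)-S_jh+C/H.\tag{7}$$

We show by induction that, during the first $\ell(h)$ steps of the episode, the total push of $R\cup-R'$ is at most $2H^{-2}$. Suppose that this holds up to a time $j$ before the end. Samples in $U$ do not move $\bar v_j=\Pi_Wv_j-\Pi_Uv_j$, so $\|\bar v_j-\bar v\|\le2$. Hence $V_U(v_j)\ge\bar V-\Lambda/2-16H$, and $U$ is still active. By (6),
$$|\langle v_j,z\rangle-\langle\bar v,z\rangle|\le\varepsilon h+2\qquad(z\in R'\setminus R).$$
Together with (ii), this shows that the loss conditions of Lemma 1(a) hold for $(R',z_*,h)$ at time $j$. By (4), it also shows that $c_j(-R')\le e^{-(1-\delta)h}$. The sum of the latter bounds over $\ell(h)$ steps is at most $e^{-2\delta h}\le H^{-2}$. The push of $R$ is bounded by (ii), which completes the induction.

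If the episode lasted more than $\ell(h)$ steps, the bursts supplied by $\mathcal G_H$ would give $z_*$ a total push of at least $\bar\eta e^{\delta h}/2>1$ before its end. This is impossible. Finally, $S_j\le1+\bar c$, and $\langle\bar v,z\rangle\le-h$ for $z\in R'\setminus R$. Expanding the square gives
$$\|\bar v_j\|^2\le\|\bar v\|^2-2S_jh+S_j^2+C/H,$$
which implies (7).

**Step 3: combining the episodes.** Fix $U$. Start an episode at every time before $t^*$ at which none is running and $V_U\ge\bar V-\Lambda/2$. By (7), $V_U$ rises by at most one during an episode. It falls by at least one over an episode that ends before $t^*$.

Initially $V_U\le\bar V$. Hence, within $\Lambda e^{4H}$ steps, either $t^*$ is reached or $V_U<\bar V-\Lambda/2$ with no episode running. Until then $V_U\le\bar V+1$. One step changes $V_U$ by at most $CH$, so afterwards
$$V_U\le\bar V-\Lambda/2+CH+1\le\bar V-\Lambda/4$$
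up to time $t^*$.

This holds for every $U$. Thus $V\le\bar V+1$ on $[t_1,t^*]$, so $t^*=t_2$ and the first conclusion follows. Moreover, $V$ falls by $\Lambda/4$ within $\Lambda e^{4H}$ steps. Since $0\le V\le17H^2$, repeating the argument on consecutive subintervals gives $t_2-t_1\le CH^2e^{4H}<e^{5H}$. ∎

### B.2 Stability below the Budget

For an affordable set $R$, let $\mathcal E_R$ be the event that
$$\limsup_t\frac{\|\Pi_{U_R}v_t\|}{\log t}\le3\varepsilon,\qquad\limsup_t\frac{\langle v_t,z\rangle}{\log t}\le-\frac34\ \ (z\in R),\qquad\sum_{t\ge1}(\log t)^2c_t(R)<\infty.$$
These events are pairwise disjoint and invariant under time shifts.

**Lemma 3.** *Let $R$ be affordable, and let $v_0$ be $(R,h)$-split. With probability tending to one as $h\to\infty$, uniformly over such states, $\mathcal E_{R'}$ occurs for some affordable $R'\supseteq R$.*

*Proof.* By downward induction on $|R|$, we may assume the lemma for all affordable $R'\supsetneq R$. Put $W=U_R$, $v_t^\perp=v_t-\Pi_Wv_t$ and $h_t=\log(e^h+t)$. Define
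$$\mathcal K=\{v\perp W:\langle v,z\rangle\ge1\text{ for all }z\in-R\},\qquad\Delta_t=\mathrm{dist}(v_t^\perp,h_t\mathcal K).$$
Then $\Delta_0=0$. Let $T$ be the first time at which $\Delta_t>\delta h_t$ or $\|\Pi_Wv_t\|>3\varepsilon h_t$.

For $t<T$ and $z\in R$, both $\langle v_t,z\rangle$ and $\langle w_t,z\rangle$ are at most $-(1-2\delta)h_t$. Every other sample has loss at most $\delta h_t$. Lemma 1(b) gives
$$\mathbb E[c_t(R);\,t<T]\le Ce^{-(1+\delta)h_t}+C\pi(R)^{t+1}.\tag{8}$$
The last term covers the case in which only samples of $R$ have been drawn. In particular, $\mathcal E_R$ holds almost surely on $\{T=\infty\}$. We examine the two ways in which $T$ can be finite.

**Case 1: $\Delta_T>\delta h_T$.** This requires $R\ne\emptyset$. Fix $t<T$. Let $v'$ be the projection of $v_t^\perp$ onto $h_t\mathcal K$. For $z\in-R$, put $b_z=h_t-\langle v_t^\perp,z\rangle$, so that $\langle v_t^\perp-v',z\rangle\le-b_z$. We have
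$$v'+(h_{t+1}-h_t)u_R\in h_{t+1}\mathcal K\subset h_t\mathcal K,\qquad h_{t+1}-h_t\le e^{-h_t}.$$
Consequently $|\Delta_{t+1}-\Delta_t|\le r_t$, where $r_t=c_t(R\cup-R)+\|u_R\|e^{-h_t}$. By (4), $r_t^2\le Cc_t(R)+Ce^{-1.6h_t}$. Expanding the squared distance to the displayed point gives
$$\Delta_{t+1}^2-\Delta_t^2\le-2\sum_{z\in-R}c_t(z)b_z+Ch_t\big(c_t(R)+e^{-h_t}\big).\tag{9}$$
By (4), $c_t(z)\le Ce^{b_z-(1-3\varepsilon)h_t}$. Hence the terms with $b_z<0$ contribute at most $Ce^{-(1-3\varepsilon)h_t}$ to (9).

Suppose that $\Delta_t\ge\delta h_t/2$. Since $v_t^\perp+(\max_zb_z)_+u_R\in h_t\mathcal K$, some $z\in-R$ has $b_z\ge10\varepsilon h_t$. For this $z$, we have $0\le\langle v_t,z\rangle\le(1-7\varepsilon)h_t$, so (4) gives $\mathbb E_tc_t(z)\ge ce^{-(1-7\varepsilon)h_t}$. Its negative contribution dominates every positive term in (9) other than the one containing $c_t(R)$. Therefore
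$$\mathbb E_t[\Delta_{t+1}^2-\Delta_t^2]\le Ch_t\mathbb E_tc_t(R)\qquad\text{if }\Delta_t\ge\delta h_t/2.$$

Let $\Phi_t=(\Delta_t-\delta h_t/2)_+^2$. We use the monotonicity of $h_t$ and the inequalities
$$(x+x')_+^2\le x_+^2+2x_+x'+x'^2,\qquad2\Delta_t(\Delta_{t+1}-\Delta_t)\le\Delta_{t+1}^2-\Delta_t^2.$$
They give, for all $t<T$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t+Ch_t\mathbb E_tc_t(R)+Ce^{-1.6h_t}.$$
By (8), $\mathbb E\Phi_{\min(t,T)}\le Ch$ for all $t$. In Case 1 we have $\Phi_T\ge\delta^2h^2/4$, so this case has probability at most $C/h$.

**Case 2: $\|\Pi_Wv_T\|>3\varepsilon h_T$.** By (5) and (8), with probability tending to one, $\mathcal G_H$ holds for every $H\ge\varepsilon h$ and
$$\sum_{\sqrt h\le t<T}h_t^2c_t(R)\le1.$$
We work on this event. Put $H=\lceil\varepsilon h_T\rceil$, so that $\|\Pi_Wv_0\|\le H$ and $T\le e^{H/\varepsilon}\le e^{H^2}$. Let $t_1$ be the last time before $T$ with $\|\Pi_Wv_t\|\le2H$. On $I=[t_1,T-1]$,
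$$\tfrac32H\le\|\Pi_Wv_t\|\le3\varepsilon h_t\le3H.$$
Hence $h_t\ge H/(2\varepsilon)$ on $I$, and $t_1\ge H/(2\bar c)\ge\sqrt h$. Conditions (i) and (ii) of Lemma 2 follow. However, $\|\Pi_Wv_t\|^2$ rises over $I$ from at most $4H^2$ to at least $(3H-C)^2>5H^2$. So condition (iii) fails.

We conclude that, with probability tending to one, either $T=\infty$ or the run reaches an $(R',h')$-split state with $R'\supsetneq R$ affordable and $h'\ge\theta_0\varepsilon h$. In the latter case, apply the induction hypothesis at the first such time. ∎

### B.3 Convergence Analysis of ABSGD

*Proof of Theorem 1.* Every vector is $(\emptyset,h)$-split for all large $h$. By Lemma 3, almost surely exactly one event $\mathcal E_R$ occurs. Fix $R$ and put $W=U_R$. By Lévy's zero-one law,
$$\mathbb P(\mathcal E_R\mid\mathcal F_t)\to1\quad\text{almost surely on }\mathcal E_R.\tag{10}$$
Choose $\bar h$ such that the probability in Lemma 3 is at least $1/2$ for every affordable set and every $h\ge\bar h$. Call $v_t$ an *extension* if it is $(R',h)$-split for some affordable $R'\supsetneq R$ and some $h\ge\bar h$. At such a time, $\mathbb P(\mathcal E_R\mid\mathcal F_t)\le1/2$. By (10), only finitely many extensions occur on $\mathcal E_R$, almost surely.

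**Step 1: $\liminf_t\|\Pi_Wv_t\|<\infty$ almost surely on $\mathcal E_R$.** Fix a large integer $H_*\ge\bar h/\theta_0$. For $t_0\ge2$, let $\mathcal B(t_0)$ be the event that $\sum_{t\ge t_0}(\log t)^2c_t(R)\le1$ and that, for all $t\ge t_0$, $v_t$ is not an extension and
$$2H_*\le\|\Pi_Wv_t\|\le4\varepsilon\log t,\qquad\langle v_t,z\rangle\le-\tfrac12\log t\ \ (z\in R).$$
These events increase with $t_0$. Up to a null set, their union contains $\mathcal E_R\cap\{\|\Pi_Wv_t\|\to\infty\}$.

Define $H_j=\lfloor\|\Pi_Wv_{t_j}\|/2\rfloor$, and let $t_{j+1}$ be the first time after $t_j$ with $\|\Pi_Wv_t\|<H_j$. The integers $H_j$ strictly decrease. On $\mathcal B(t_0)$ there is a last finite $t_j$, and $H:=H_j\ge H_*$. From that time on, $\|\Pi_Wv_t\|\ge H$ and $\log t\ge H/(2\varepsilon)$. So conditions (ii) and (iii) of Lemma 2 hold.

Suppose that $\mathcal G_H$ held for the batches starting at $t_j$. By induction on time, the first conclusion of Lemma 2 would keep $\|\Pi_Wv_t\|$ below $3H$ for $\lceil e^{5H}\rceil$ steps. This contradicts its second conclusion, so that copy of $\mathcal G_H$ fails. Each integer occurs at most once among the $H_j$, so the strong Markov property gives
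$$\mathbb P(\mathcal B(t_0))\le\sum_{H\ge H_*}\mathbb P(\mathcal G_H^c).$$
Let $t_0\to\infty$ and then $H_*\to\infty$, and use (5).

It follows that $R_\infty=R$ almost surely on $\mathcal E_R$. Since $c_t(R)\ge\bar\eta\,a_t(R)/2$ for all large $t$, this also proves (c).

**Step 2: maximality.** Suppose that an affordable $R'\supsetneq R$ exists. Then $U_{R'}\subset W$ and $R'\setminus R\subset W$. Fix a large $r$ and an integer $M$. At any time with $\|\Pi_Wv_t\|\le M$, apply Proposition 1 with $v^\star=r\Pi_Wu_{R'}$. The resulting vector $v$ satisfies
$$\|\Pi_{U_{R'}}v\|\le|\mathcal Z|\bar c,\qquad\langle v,z\rangle\le-r+|\mathcal Z|\bar c\ \ (z\in R'\setminus R).$$
Its inner products with the samples in $R$ change by a bounded amount. On $\mathcal E_R$, it is therefore $(R',r/2)$-split once $t$ is large, and hence an extension.

The required batches have probability at least some $p_M>0$, so $\mathbb P(\mathcal E_R\mid\mathcal F_t)\le1-p_M/2$ at these times. By Step 1, almost surely on $\mathcal E_R$ there are infinitely many such times for some $M$. By (10), $\mathbb P(\mathcal E_R)=0$. This proves (a).

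**Step 3: every maximal set occurs.** If $\emptyset$ is maximal, it is the only affordable set, and (b) follows from (a). Let $R\ne\emptyset$ be maximal. Apply Proposition 1 with $W=\mathbb R^d$ and $v^\star=ru_R$ for a large $r$. With positive probability, the run reaches an $(R,r/2)$-split state. Lemma 3 and maximality give $\mathbb P(\mathcal E_R)>0$. ∎

*Proof of Corollary 1.* If $\rho_{\min}>\rho_*$, only $\emptyset$ is affordable, and Theorem 1 gives (a). If $\rho_{\min}<\rho_*$, then $\emptyset$ is not maximal, so $R_\infty=R(u)$ for some $u\ne0$. Every $z\in-R_\infty$ satisfies $\langle w_t,z\rangle\to+\infty$. Hence $\|w_t\|\to\infty$, and eventually
$$\mathrm{err}(w_t)\le\pi\{z:\langle u,z\rangle\le0\}<\rho_*+\omega.$$
This proves (b). ∎

## Appendix C: Theoretical Analysis of Theorem 2

**Notations.** Let $R=\{(x,k):k\ne\chi(x)\}$, so that $\pi(R)=\mathrm{err}(\chi)$. For $z=(x,k)\in R$, put $m_z(w)=f_{\chi(x)}(w;x)-f_k(w;x)$. In (3), write $v_{t+1}-v_t=\xi_t+\zeta_t$, where $\xi_t$ comes from the samples in $R$ and $\zeta_t$ from the others.

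Suppose that $m(w)\ge0$. Homogeneity and Euler's identity $\langle\nabla m_z(w),w\rangle=Dm_z(w)$ give, for $z\in R$,
$$0\le L(w;z)-m_z(w)\le\log K,\quad\|\nabla L(w;z)\|\le C\|w\|^{D-1},\quad\langle\nabla L(w;z),w\rangle\ge D(m_z(w)-K).\tag{11}$$
For $z\notin R$, we have
$$L(w;z)\le Ke^{-m(w)},\qquad\|\nabla L(w;z)\|\le C\|w\|^{D-1}e^{-m(w)}.\tag{12}$$

### C.1 Classifiers above the Budget

*Proof of Theorem 2(a).* Fix $\mu>0$, a time $t_0$, and a sufficiently large $r_0=r_0(\mu)$. Constants may depend on $\mu$. Let $T$ be the first $t\ge t_0$ at which one of
$$\|w_t\|\ge r_0,\qquad m(w_t)\ge\mu\|w_t\|^D,\qquad\|w_t-w_{t-1}\|\le1$$
fails. By a countable union over $\mu$ and $t_0$, it suffices to show that $\mathbb P(T=\infty,\ \|w_t\|\to\infty)=0$.

If $t_0\le t<T-1$, then $v_t-w_t$, $\zeta_t$ and $\xi_t$ are bounded. By (11), $\|\xi_t\|\ge c\,a_t(R)$ and $\langle\xi_t,w_t\rangle\le-c\|\xi_t\|\|w_t\|$. For large $r_0$, this gives
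$$\|v_{t+1}\|\le\|v_t\|-c\|\xi_t\|+\|\zeta_t\|.\tag{13}$$

Divide the time after $t_0$ into episodes. For an episode starting at $t<T$, put $h=m(w_t)$ and choose $z_*\in R$ with $m_{z_*}(w_t)=h$. The episode has the length of one burst for $(R,z_*,h)$. It ends early at $T$, or when the sum of its $\|\xi_j\|$ reaches one.

By induction on $j$, the following holds before the episode ends. We have $\|w_j-w_t\|\le C$, so each $m_z$ has changed by at most $C\|w_t\|^{D-1}\le\delta h/2$. By (12), $\|\zeta_j\|\le e^{-(1-\delta)h}$, and these bounds sum to less than one. By (11), the loss conditions of Lemma 1(a) hold.

Let $Y_i$ be the value of $\|v\|$ after $i$ episodes. If an episode ends at $T$, instead subtract one from the previous value and keep $Y$ constant afterwards. By (13), $Y$ rises by at most $Che^{-(1-\delta)h}$ in one episode. If the batches starting at $t$ form a burst, then either the episode ends at $T$, or the sum of its $\|\xi_j\|$ is at least $\min\{1,c\kappa\}$. Hence the conditional mean of the increment is at most
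$$Che^{-(1-\delta)h}-cp\kappa\le Che^{-(1-\delta)h}-ce^{-(1-6\delta)h}\le0.$$
Thus $Y$ is a supermartingale bounded below, and it has a finite limit almost surely. On $\{T=\infty\}$, this excludes $\|w_t\|\to\infty$. ∎

### C.2 Classifiers below the Budget

*Proof of Theorem 2(b).* Constants may depend on $u$. We use the smoothed margin of Lyu & Li (2020). Let $\pi_{\min}$ be the smallest probability of a sample, and define
$$M(w)=-\log\sum_{(x,k)\in R}\frac{\pi(x,\chi(x))}{\pi_{\min}}e^{-m_{(x,k)}(w)},\qquad\Psi(w)=\log\frac{M(w)}{\|w\|^D}.$$
Then $m-C\le M\le m$ and $\langle\nabla M(w),w\rangle\ge DM(w)$. Wherever $M>0$, the Cauchy–Schwarz inequality gives
$$\langle\nabla\Psi,\nabla M\rangle\ge\frac{\langle\nabla M,w\rangle}{\|w\|^2}\left(\frac{\langle\nabla M,w\rangle}M-D\right)\ge0.\tag{14}$$

Put $h=M(ru)$, $h_t=\log(e^h+t)$ and $\epsilon_t=e^{-(1-\delta)h_t}$. Let $T$ be the first time at which one of
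$$|M(v_t)-h_t|\le\delta h_t,\qquad\Psi(v_t)\ge\Psi(v_0)-1,\qquad\|v_t-w_t\|\le h_t^{-2}\tag{15}$$
fails. For $t<T$, we have $ch_t\le\|v_t\|^D\le Ch_t$. On the unit ball around $v_t$, the first and second derivatives of each $m_z$ are $O(h_t)$. Those of $M$ and $\Psi$ are $O(h_t)$ and $O(h_t^2)$, respectively.

**Step 1: the errors are summable.** For $t<T$, (11) and (12) give $\|\xi_t\|\le Ch_ta_t(R)$ and $\|\zeta_t\|\le Ch_t\epsilon_t$. For large $r$, Lemma 1(b) gives
$$\mathbb E[a_t(R);\,t<T]\le Ce^{-(1+\delta)h_t}.$$
We also have $v_t-w_t=\sum_{j<t}\beta^{t-j}(v_{j+1}-v_j)$ and $e^{h_t-h_j}\le1+t-j$. Hence $\mathbb E[\|v_t-w_t\|;\,t\le T]\le Ch_t\epsilon_t$. It follows that
$$\Sigma=\sum_{t<T}h_t^4\big(a_t(R)+\epsilon_t^2+\epsilon_t\|v_t-w_t\|\big)$$
satisfies $\mathbb E\Sigma\to0$ as $r\to\infty$. On $\{\Sigma\le1\}$, we have $\|v_{t+1}-v_t\|\le Ch_t^{-3}$ for all $t<T$. So the third condition in (15) cannot fail at $T$.

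**Step 2: the mean step follows $\nabla M$.** Let $N_t(x)$ be the fraction of batch $t$ equal to $(x,\chi(x))$, and let $N_t=\sum_xN_t(x)$. Define
$$\bar\zeta_t=\frac{\bar\eta}{(1-\gamma)s_t+\gamma N_t}\sum_{(x,k)\in R}N_t(x)\,e^{-m_{(x,k)}(v_t)}\nabla m_{(x,k)}(v_t).$$
If $N_t=0$, then $\zeta_t=\bar\zeta_t=0$. Otherwise, the denominator is at least $\gamma/B$. Since $\tau<1$, it differs from $s_{t+1}$ by $O(\epsilon_t)$. The softmax probability of $\chi(x)$ is $1-O(\epsilon_t)$. Therefore
$$\|\zeta_t-\bar\zeta_t\|\le Ch_t^2\epsilon_t\big(\epsilon_t+\|v_t-w_t\|\big).$$
Given $N_t$, the samples outside $R$ are independent draws from $\pi$ conditioned on the complement of $R$. Hence
$$\mathbb E_t\bar\zeta_t=\alpha_te^{-M(v_t)}\nabla M(v_t),\qquad c\le\alpha_t\le C.$$

**Step 3: conclusion.** For $F\in\{M,\Psi\}$ and finite $t\le T$, write
$$F(v_t)=F(v_0)+\sum_{j<t}\alpha_je^{-M(v_j)}\langle\nabla F(v_j),\nabla M(v_j)\rangle+E_t^F.$$
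On $\{\Sigma\le1\}$, Taylor's formula shows that $E_t^F$ is within $C\Sigma$ of the stopped martingale
$$\sum_{j<\min(t,T)}\langle\nabla F(v_j),\bar\zeta_j-\mathbb E_j\bar\zeta_j\rangle.$$
Its total variance is at most $C\sum_jh_j^4\epsilon_j^2$, which tends to zero. By Doob's inequality, with probability tending to one, $\Sigma\le1$ and $\sup_{t\le T}|E_t^F|\le1/2$ for both choices of $F$.

On this event, (14) shows that the second condition in (15) cannot fail at $T$. For the first condition, put $\tilde M_t=M(v_t)-E_t^M$. Before $T$, we have $c\le DM(v_t)/\|v_t\|\le\|\nabla M(v_t)\|\le Ch_t$. Hence
$$ce^{-\tilde M_t}\le\tilde M_{t+1}-\tilde M_t\le Ch_t^2e^{-\tilde M_t}\le1.$$
It follows that $e^h+ct\le e^{\tilde M_t}\le e^h+Ch_t^2t$, and so $|M(v_t)-h_t|\le C\log h_t$ for all finite $t\le T$. Thus the first condition cannot fail either, and $T=\infty$. By (15) and the step bound in Step 1, ABSGD settles on $\chi$. ∎
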